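# A short proof of asymptotic normality for the variance estimator based on lagged second-order differences

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Lin and Yu (2017) estimate the error variance in nonparametric regression by a least squares intercept computed from $k$ lagged Gasser-type estimators. Their main theorem states that the intercept is asymptotically normal with the optimal variance when $k=O(n^r)$, $0<r<3/4$. We give a short proof under their assumptions: an equidistant design, a regression function with bounded second derivative, and independent, identically distributed errors with finite fourth moment. Four elementary bounds reduce the estimator to the mean of the squared errors, to which the classical central limit theorem applies. The proof works whenever $k\to\infty$ and $k=o(n^{7/8})$. We also show that the condition $k\to\infty$, left implicit in the original statement, is necessary.

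## 1 Introduction

Suppose that the responses follow the nonparametric regression model

$$Y_i=m(i/n)+\epsilon_i\qquad(i=1,\ldots,n),\tag{1}$$

where $m$ is an unknown function on $[0,1]$. Throughout, $\epsilon_1,\epsilon_2,\ldots$ are independent and identically distributed, with mean zero, variance $\sigma^2>0$ and $\gamma_4=\mathrm E(\epsilon_1^4)/\sigma^4<\infty$. If $m$ were known, one could estimate $\sigma^2$ by

$$V=\frac1n\sum_{j=1}^n\epsilon_j^2 .$$

Its variance is $\tau^2/n$, where $\tau^2=(\gamma_4-1)\sigma^4$. An estimator with this asymptotic variance is called optimal (Tong et al. 2013, Sect. 4).

Differencing removes most of the effect of $m$ without fitting it. Rice (1984), Gasser et al. (1986) and Hall et al. (1990) used differences of first, second and general order, respectively. Müller and Stadtmüller (1999) and Tong and Wang (2005) combined first-order differences at many lags by least squares, and Dai et al. (2017) extended that construction to general difference sequences. Wang et al. (2017) regress lagged Gasser-type estimators on the fourth power of the lag. Their main result, Theorem 4, asserts that the intercept $\hat\sigma^2$ satisfies $\sqrt n(\hat\sigma^2-\sigma^2)\xrightarrow{d}N(0,\tau^2)$.

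Their proof has three stages. They first obtain the limit law at each lag, citing Whittle (1964). They next compute the covariance between two lags. This involves five sums, one of which is split into ten more, and a separate case when one lag is twice the other. Finally they pass to the linear combination. The last stage needs further justification, because marginal limits and covariances alone do not give normality of a combination of a growing number of statistics. The closest other argument known to us is that of Tong et al. (2013, Theorem 2) for first-order differences. It splits a quadratic form into a Toeplitz part and a boundary correction, and also uses Whittle's theorem. It assumes a finite sixth moment and $k=n^r$ with $0<r<1/2$.

Here we bound $\hat\sigma^2-V$ directly. No limit law at a single lag, covariance between lagged estimators, or limit theorem for dependent variables is needed. Comparison with $V$ is an established idea, in the spirit of the projection method of Hoeffding (1948). Müller et al. (2003) and Du and Schick (2009) used it for covariate-matched U-statistics. The orthogonality of the products $\epsilon_p\epsilon_q$ is also standard, and underlies the variance formula in Dette et al. (1998). Our simplification is in the order of summation: we fix two of the three positions in the second-order difference and sum over all locations and lags at once. The terms in two given positions determine an arithmetic progression, so no product occurs twice and there are no overlaps to count.

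Section 2 describes the estimator and states the theorem. Section 3 shows why the number of lags must diverge, and Sect. 4 treats related estimators. The proof of the main theorem consists of Appendices 1 and 2. Appendix 3 is used only for Sect. 3.

## 2 Main results

We write $\|Z\|=\{\mathrm E(Z^2)\}^{1/2}$ and $m_i=m(i/n)$. The number of lags $k=k_n$ is a nonrandom integer with $2\le k<n/2$.

### 2.1 The lagged estimators

For $1\le l\le k$, put $n_l=n-2l$. The Gasser-type estimator at lag $l$ is

$$s_l=\frac1{6n_l}\sum_{i=l+1}^{n-l}(Y_{i-l}-2Y_i+Y_{i+l})^2 .$$

### 2.2 The least squares intercept

Let $d_l=l^4/n^4$ and $\bar d=k^{-1}\sum_{l=1}^kd_l$. The estimator of Wang et al. (2017) is the intercept of the least squares line fitted to the points $(d_l,s_l)$:

$$\hat\sigma^2=\sum_{l=1}^kw_ls_l,\qquad w_l=\frac1k-\frac{\bar d\,(d_l-\bar d)}{\sum_{j=1}^k(d_j-\bar d)^2}.\tag{2}$$

Set $B_k=(k\sum_{l=1}^kw_l^2)^{1/2}$. We need only the following facts about the weights.

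**Lemma 1** *The weights depend only on $k$ and $l$. They satisfy $\sum_lw_l=1$ and $\sum_l|w_l|\le B_k$, and $B_k\to5/4$ as $k\to\infty$.*

### 2.3 Asymptotic normality

**Theorem 2** *In model (1), let $m$ be twice differentiable with $|m''|\le M$. Then*

$$\|\hat\sigma^2-V\|\le\frac{B_k}{\sqrt{n-2k}}\left(\tau\sqrt{\frac{2k}{n}}+\frac{5\sigma^2}{3\sqrt k}+\frac{4\sigma Mk^2}{3n^2}\right)+\frac{B_kM^2k^4}{6n^4}.\tag{3}$$

*Consequently, if $k\to\infty$ and $k=o(n^{7/8})$, then*

$$\sqrt n\,(\hat\sigma^2-\sigma^2)\xrightarrow{d}N\big(0,(\gamma_4-1)\sigma^4\big)\tag{4}$$

*and $n\,\mathrm E(\hat\sigma^2-\sigma^2)^2\to(\gamma_4-1)\sigma^4$.*

When $\gamma_4=1$, the limit in (4) is the point mass at zero.

**Remark 1** Theorem 4 of Wang et al. (2017) states (4) for $k=O(n^r)$ with $0<r<3/4$. Every such $k$ is $o(n^{7/8})$. Their statement must be read with $k\to\infty$, as it is when $k$ has exact order $n^r$, because (4) is otherwise false by Theorem 3 below. Thus Theorem 2 covers every sequence $k$ for which their statement holds, with no extra assumption on $m$ or on the errors.

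## 3 A bounded number of lags

Put $w_t=0$ for $t\notin\{1,\ldots,k\}$, and let $\alpha_h=(w_{h/2}-4w_h)/3$ for $h=1,\ldots,2k$.

**Theorem 3** *In model (1), let $m$ have a bounded second derivative. For fixed $k\ge2$,*

$$\sqrt n\,(\hat\sigma^2-\sigma^2)\xrightarrow{d}N\Big(0,\ \tau^2+\sigma^4\sum_{h=1}^{2k}\alpha_h^2\Big),\qquad\text{where}\quad\sum_{h=1}^{2k}\alpha_h^2\ge\frac1{2k}.$$

*Hence (4) fails for every sequence $k_n$ that does not tend to infinity.*

## 4 Discussion

The proof uses little about second-order differences. Fix $c_0,\ldots,c_p$ with $\sum_ac_a=0$ and $\sum_ac_a^2=1$, and replace $s_l$ by

$$\frac1{n-pl}\sum_{i=1}^{n-pl}\Big(\sum_{a=0}^pc_aY_{i+al}\Big)^2 .$$

Take any nonrandom weights with sum one and $B_k=O(1)$. Bounds (6)–(9) of Appendix 2 then hold with the same proofs, with $2k$ replaced by $pk$ and with $\delta=\max_{i,l}|\sum_ac_am_{i+al}|$. The limit (4) therefore holds if $k\to\infty$, $k=o(n)$ and $\delta=o(n^{-1/4})$. For Lipschitz $m$ we have $\delta=O(k/n)$, so $k\to\infty$ and $k=o(n^{3/4})$ suffice.

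Weighted least squares also gives admissible weights. Let the regression weights $\pi_l$ be proportional to $n-pl$ and sum to one, and put $\bar d_\pi=\sum_l\pi_ld_l$. The coefficients of the intercept satisfy

$$w_l=\pi_l\left\{1-\frac{\bar d_\pi(d_l-\bar d_\pi)}{\sum_j\pi_j(d_j-\bar d_\pi)^2}\right\},\qquad \sum_lw_l=1,\qquad\sum_l\frac{w_l^2}{\pi_l}=1+\frac{\bar d_\pi^{\,2}}{\sum_j\pi_j(d_j-\bar d_\pi)^2}.$$

If $k\to\infty$ and $k=o(n)$, then $k\pi_l\to1$ uniformly in $l$. As in Appendix 1, Riemann sums give $B_k^2\to25/16$ for $d_l=l^4/n^4$ and $B_k^2\to9/4$ for $d_l=l^2/n^2$.

Thus (4) holds for the weighted estimator of Wang et al. (2017) under the conditions of Theorem 2. It also holds for the estimator of Tong and Wang (2005) in model (1), when $m$ is Lipschitz, $k\to\infty$ and $k=o(n^{3/4})$. This recovers Theorem 2 of Tong et al. (2013) with four moments in place of six.

## Appendix 1: Proof of Lemma 1

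The weights (2) are unchanged when all the $d_l$ are multiplied by the same positive constant, so we may take $d_l=(l/k)^4$. Since $\sum_l(d_l-\bar d)=0$, we have $\sum_lw_l=1$ and

$$B_k^2=1+\frac{\bar d^{\,2}}{k^{-1}\sum_ld_l^2-\bar d^{\,2}}\longrightarrow1+\frac{1/25}{1/9-1/25}=\frac{25}{16}.$$

The limit holds because $\bar d$ and $k^{-1}\sum_ld_l^2$ are Riemann sums for $\int_0^1x^4\,dx$ and $\int_0^1x^8\,dx$. The Cauchy–Schwarz inequality gives $\sum_l|w_l|\le B_k$. ∎

## Appendix 2: Proof of Theorem 2

Put $N=n-2k$, so that $n_l\ge N$. Let $\mu_{il}=m_{i-l}-2m_i+m_{i+l}$ and $\delta=Mk^2/n^2$. Taylor's theorem gives $|\mu_{il}|\le\delta$. For an array $Z_{il}$, write

$$A(Z_{il})=\sum_{l=1}^kw_l\cdot\frac1{n_l}\sum_{i=l+1}^{n-l}Z_{il}.$$

With $(c_{-1},c_0,c_1)=(1,-2,1)$, we have $6\hat\sigma^2=A\big((\mu_{il}+\sum_ac_a\epsilon_{i+al})^2\big)$. Expanding the square and using $\sum_ac_a^2=6$ gives

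$$6(\hat\sigma^2-V)=\sum_ac_a^2\{A(\epsilon_{i+al}^2)-V\}+\sum_{a\ne b}c_ac_b\,A(\epsilon_{i+al}\epsilon_{i+bl})+2\sum_ac_a\,A(\mu_{il}\epsilon_{i+al})+A(\mu_{il}^2).\tag{5}$$

We bound the four kinds of terms in turn.

*Squares.* If $S\subset\{1,\ldots,n\}$ has $n_l$ elements, then by independence

$$\Big\|\frac1{n_l}\sum_{j\in S}\epsilon_j^2-V\Big\|^2=\tau^2\sum_{j=1}^n\Big(\frac{\mathbf 1_{\{j\in S\}}}{n_l}-\frac1n\Big)^2=\tau^2\Big(\frac1{n_l}-\frac1n\Big)\le\frac{2k\tau^2}{nN}.$$

Since $\sum_lw_l=1$ and $\sum_l|w_l|\le B_k$, the triangle inequality gives

$$\|A(\epsilon_{i+al}^2)-V\|\le B_k\tau\sqrt{\frac{2k}{nN}}.\tag{6}$$

*Products.* The variables $\epsilon_p\epsilon_q$ with $p<q$ have norm $\sigma^2$. They are orthogonal, because in the product of two different ones some error occurs exactly once. For fixed $a<b$, the pair $(p,q)=(i+al,i+bl)$ determines $l=(q-p)/(b-a)$, and then $i$. So all the summands of $A(\epsilon_{i+al}\epsilon_{i+bl})$ are orthogonal, and

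$$\|A(\epsilon_{i+al}\epsilon_{i+bl})\|=\sigma^2\Big(\sum_{l=1}^k\frac{w_l^2}{n_l}\Big)^{1/2}\le\frac{B_k\sigma^2}{\sqrt{kN}}.\tag{7}$$

The same holds for $a>b$ by symmetry.

*Terms involving $m$.* For each $l$, independence gives $\|n_l^{-1}\sum_i\mu_{il}\epsilon_{i+al}\|\le\sigma\delta/\sqrt{n_l}$. Hence

$$\|A(\mu_{il}\epsilon_{i+al})\|\le\frac{B_k\sigma\delta}{\sqrt N}.\tag{8}$$

Since $\mu_{il}^2\le\delta^2$, we also have

$$|A(\mu_{il}^2)|\le B_k\delta^2.\tag{9}$$

The absolute values of the coefficients in the four groups of (5) sum to $6$, $10$, $8$ and $1$. Inserting (6)–(9) and dividing by $6$ proves (3).

Now let $k\to\infty$ with $k=o(n^{7/8})$. Then $B_k$ is bounded, $N/n\to1$ and $\sqrt n\,k^4/n^4\to0$, so (3) gives

$$\sqrt n\,\|\hat\sigma^2-V\|\to0.$$

The classical central limit theorem gives $\sqrt n(V-\sigma^2)\xrightarrow{d}N(0,\tau^2)$, and (4) follows by Slutsky's lemma. Finally, $\sqrt n\,\|V-\sigma^2\|=\tau$, so $\sqrt n\,\|\hat\sigma^2-\sigma^2\|\to\tau$ by the triangle inequality. ∎

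## Appendix 3: Proof of Theorem 3

For fixed $k$, the bounds (6), (8) and (9) are $O(1/n)$. Let $a<b$ and $h=(b-a)l$. Then $n_l^{-1}\sum_i\epsilon_{i+al}\epsilon_{i+bl}$ is the mean of $n_l$ of the $n$ orthogonal variables $\epsilon_j\epsilon_{j+h}$, $1\le j\le n$. By the computation preceding (6), it differs from the mean of all $n$ by $O(1/n)$ in norm. Collecting the terms of (5) with the same $h$, we obtain

$$\hat\sigma^2-\sigma^2=\frac1n\sum_{j=1}^n\xi_j+O_p(1/n),\qquad\xi_j=\epsilon_j^2-\sigma^2+\sum_{h=1}^{2k}\alpha_h\epsilon_j\epsilon_{j+h}.$$

The sequence $\xi_j$ is strictly stationary, centred and $2k$-dependent. The variables $\epsilon_j^2-\sigma^2$ and $\epsilon_p\epsilon_q$ ($p<q$) together form an orthogonal family. Hence the $\xi_j$ are uncorrelated, with variance $\tau^2+\sigma^4\sum_h\alpha_h^2$. Since $\sum_h\alpha_h=(1-4)/3=-1$, the Cauchy–Schwarz inequality gives $\sum_h\alpha_h^2\ge1/(2k)$.

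The stated limit now follows from Brockwell and Davis (1991, Theorem 6.4.2): if a strictly stationary, centred, $q$-dependent sequence has finite variance and $v=\sum_{|t|\le q}\mathrm{Cov}(\xi_j,\xi_{j+t})>0$, then $n^{-1/2}\sum_{j=1}^n\xi_j\xrightarrow{d}N(0,v)$.

A sequence $k_n$ that does not tend to infinity is constant along a subsequence. Along that subsequence the limiting variance exceeds $\tau^2$, so (4) fails. ∎
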